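# A short proof of the limit theorem for local composite quantile regression in diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Li Wei's theorem on the bias, variance and asymptotic normality of the local linear composite quantile estimator of a time-dependent drift. The setting is the discretized diffusion model with a twice continuously differentiable drift parameter, symmetric errors, and continuous coefficients that do not vanish at the state considered. The proof tests the subgradient inequality at finitely many points and needs neither a quadratic expansion of the loss nor the convexity lemma. The normal limit uses a bandwidth condition, which holds automatically for Brownian errors. If the ratio of the two coefficients is nonrandom and the errors have finite fourth moment and Fisher information, the bias and variance formulas also hold for the exact moments.

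**Keywords:** Composite quantile regression, diffusion models, local linear fitting, subgradient inequality, asymptotic normality.

## 1. Introduction

Zou and Yuan (2008) introduced composite quantile regression (CQR) for linear models, and Kai, Li and Zou (2010) developed its local version. Later work treats Markov regressors (Li and Li, 2016) and regression discontinuity (Huang and Zhan, 2021). Wei (n.d.) applied local CQR to the parameter $\beta(t)$ in

$$dX_t=\beta(t)b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$

where $b$ and $\sigma$ are known and $W$ is a Brownian motion for a filtration $(\mathcal F_t)$. Theorem 2.1 of that paper gives the bias, variance and normal limit of the estimator.

Wei's proof follows Kai, Li and Zou. It splits the loss by the identity of Knight (1998), expands the integral remainders, and makes the resulting quadratic approximation uniform by the convexity lemma of Pollard (1991). The shortest form of this method known to us is that of Hjort and Pollard (1993); see Brunel (2025) for a recent treatment.

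We work only with the score, a weighted sum of indicators. One reflection locates the zero of the mean score, which gives the bias. One variance bound evaluates the score near that zero, and a three-line geometric lemma then locates the estimator. With the design held fixed, as in the earlier calculations, this is the entire proof of the asymptotic formulas. No uniform convergence and no preliminary consistency argument are needed. Two further short arguments settle points that Wei's proof leaves open: the dependence of $X$ on past errors, and the passage from asymptotic to exact moments.

Several ideas are borrowed. The geometric lemma is a finite form of the test-point device of Minty (1962). Monotonicity of scores was used in asymptotics by Jurečková (1977) and Niemiro (1992). Centring at a population solution appears in Guerre and Sabbah (2012), and cancellation between symmetric quantiles is central to Kai, Li and Zou. The two further arguments use standard tools: dyadic chaining (compare Koul and Ossiander, 1994) and a Hellinger bound (see Ibragimov and Has'minskii, 1981).

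Section 2 defines the estimator and states the theorem. Section 3 records its consequence for efficiency, and Section 4 contains the proof.

## 2. Local estimation of the drift parameter

Take times $t_1<\dots<t_{n+1}$ with spacing $\Delta$ that cover a fixed interval. Let $g$ be the uniform density on that interval and $t_0$ an interior point. Like Wei, we work in the discretized model

$$Y_i=X_{t_{i+1}}-X_{t_i}=\beta(t_i)b(X_{t_i})\Delta+\sigma(X_{t_i})\Delta Z_i. \tag{2.1}$$

Write $Z_i=\kappa\varepsilon_i$ with $\kappa=\kappa_n$ nonrandom. Brownian errors correspond to standard normal $\varepsilon_i$ and $\kappa=\Delta^{-1/2}$. A fixed error law, as in Wei's efficiency comparisons, corresponds to $\kappa=1$. We treat both together, using only the regression form

$$V_i:=\frac{Y_i}{\Delta\, b(X_{t_i})}=\beta(t_i)+s_i\varepsilon_i,\qquad s_i=\kappa\frac{\sigma(X_{t_i})}{b(X_{t_i})}. \tag{2.2}$$

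Fix $q\ge1$ and put

$$\tau_k=\frac{k}{q+1},\qquad \rho_k(x)=x(\tau_k-1\{x<0\}),\qquad u_i=\frac{t_i-t_0}{h},\qquad w_i=\frac{K(u_i)}{\sum_jK(u_j)}.$$

Minimize

$$\sum_{k=1}^q\sum_i w_i\,\rho_k\{V_i-\beta_{0k}-\beta_1(t_i-t_0)\}$$

and set $\hat\beta(t_0)=q^{-1}\sum_k\hat\beta_{0k}$. If several minimizers give an interval of values, take its midpoint. This convention matters only for the exact mean.

We assume the following.

**(A1)** $\beta$ is twice continuously differentiable, $b$ and $\sigma$ are continuous, and $b(X_{t_0})\sigma(X_{t_0})\ne0$ almost surely. Also $\max_{|u_i|\le M}|X_{t_i}-X_{t_0}|\to0$ in probability, as holds for any continuous path.

**(A2)** $K$ is a symmetric Lipschitz probability density supported in $[-M,M]$.

**(A3)** $h\to0$ and $nh\to\infty$.

**(A4)** $X_{t_i}$ is $\mathcal F_{t_i}$-measurable, while $\varepsilon_i$ is $\mathcal F_{t_{i+1}}$-measurable and independent of $\mathcal F_{t_i}$. The $\varepsilon_i$ have a fixed distribution $F$ with a symmetric continuous density $f$, positive at each $c_k=F^{-1}(\tau_k)$. The factor $\kappa$ is bounded away from zero.

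Brownian errors satisfy (A4). Let $\mu_2=\int u^2K$, $\nu_0=\int K^2$ and $s=\kappa\,\sigma(X_{t_0})/b(X_{t_0})$. Define

$$\phi(x)=\frac1q\sum_k\frac{\tau_k-1\{x\le c_k\}}{f(c_k)},\qquad R(q)=E\phi(\varepsilon_1)^2=\frac1{q^2}\sum_{k,k'}\frac{\tau_k\wedge\tau_{k'}-\tau_k\tau_{k'}}{f(c_k)f(c_{k'})},$$

$$\xi_n=\sum_iw_i\phi(\varepsilon_i),\qquad \mathcal V_n=\frac{1}{nh}\,\frac{\nu_0\,\sigma^2(X_{t_0})}{g(t_0)\,b^2(X_{t_0})}\,\kappa^2R(q).$$

**Theorem 2.1.** *Assume (A1)–(A4) in model (2.2).*

*(a) Asymptotic bias and variance. There is a function $B_n$ of the scales $s_i$ alone such that*

$$\hat\beta(t_0)-\beta(t_0)=B_n+s\,\xi_n+o_p(\mathcal V_n^{1/2}),$$

$$B_n=\tfrac12\beta''(t_0)\mu_2h^2+o_p(h^2),\qquad E\xi_n=0,\qquad s^2\operatorname{Var}\xi_n=\mathcal V_n\{1+o(1)\}.$$

*(b) Normal limit. If $nh^5=O(\kappa^2)$, which is automatic for Brownian errors, then*

$$\frac{\sqrt{nh}}{\kappa}\Big\{\hat\beta(t_0)-\beta(t_0)-\tfrac12\beta''(t_0)\mu_2h^2\Big\}\ \to_L\ N\Big(0,\ \frac{\nu_0\,\sigma^2(X_{t_0})}{g(t_0)\,b^2(X_{t_0})}R(q)\Big).$$

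*For random $X_{t_0}$, the limit is $\sigma(X_{t_0})/b(X_{t_0})$ times an independent $N(0,\nu_0R(q)/g(t_0))$ variable.*

*(c) Exact moments. Suppose that $s$ and the $s_i$ are nonrandom, that $E\varepsilon_1^4<\infty$, and that $f$ has finite Fisher information. Then, with no further condition on $h$,*

$$E\hat\beta(t_0)-\beta(t_0)=\tfrac12\beta''(t_0)\mu_2h^2+o(h^2),\qquad \operatorname{Var}\hat\beta(t_0)=\mathcal V_n\{1+o(1)\}.$$

**Remark 2.1.** These are Wei's formulas (2.7)–(2.9). Wei computes $R(q)$ from the law of $Z_i$, which gives our $\kappa^2R(q)$, and we measure the variance remainder on the same scale. We read the condition on $nh$ as $nh\to\infty$, and the denominator as $b^2$, as at the end of Wei's proof. That proof also uses nonvanishing coefficients and symmetric errors, and it obtains the moments of a linear approximation, as in (a).

Part (c) goes further. It covers a fixed design, and also the Black–Scholes and Ho–Lee models, in which $\sigma/b$ is constant.

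**Remark 2.2.** Wei's statement omits the bandwidth condition in (b) and the condition on the scales in (c). Neither can simply be dropped.

For (b), take $\kappa=1$, $b=\sigma=1$ and $\beta(t)=|t-t_0|^{5/2}$. Then $\beta''(t_0)=0$, whereas (4.5) below gives $B_n\asymp h^{5/2}$. So the limit fails when $nh^6\to\infty$.

For (c), take $\beta=0$, $\sigma=1$, $b(x)=\exp(-x^4)$ and $X=W$. Let $q=1$ and $K(0)>0$, and let $t_0>0$ be a sampling time. Then $\hat\beta(t_0)\ge\min_{|u_i|\le M}V_i$, since a line with a smaller intercept has more than half the weight strictly above it. Fix a large $n$. For $x\ge1$, with probability at least $c\exp(-Cx^2)$, the first state in the window exceeds $x$ and all increments in it exceed $\Delta$. On this event $\hat\beta(t_0)\ge\exp(x^4)$. Hence the estimator has no finite mean.

## 3. Asymptotic relative efficiency

Let $\kappa=1$ and $\beta''(t_0)\neq0$. Under the assumptions of part (c),

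$$\operatorname{MSE}\hat\beta(t_0)=\{\tfrac12\beta''(t_0)\mu_2\}^2h^4+\frac{\nu_0s^2R(q)}{nh\,g(t_0)}+o\Big(h^4+\frac1{nh}\Big).$$

Local linear least squares has the same expansion with $\operatorname{Var}\varepsilon_1$ in place of $R(q)$ (Fan and Gijbels, 1996). Minimizing the leading terms over $h$ gives the relative efficiency $\{R(q)/\operatorname{Var}\varepsilon_1\}^{-4/5}$ found by Kai, Li and Zou and by Wei.

This comparison concerns a fixed error law. For Brownian errors on a fixed interval, $\mathcal V_n$ has order $1/h$, and (b) shows that the estimator is not consistent.

## 4. Proof of the theorem

Put $N=nh$. Sums and maxima over $i$ run over the $O(N)$ indices with $|u_i|\le M$. The letters $c,C$ denote positive constants, and $n$ is large. By Riemann sums,

$$\max w_i=O(1/N),\quad \sum w_iu_i\to0,\quad\sum w_iu_i^2\to\mu_2,\quad N\sum w_i^2\to\nu_0/g(t_0). \tag{4.1}$$

Let $\bar s$ be the first $s_i$ in the window, and standardize:

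$$y_i=\frac{V_i-\beta(t_0)-\beta'(t_0)(t_i-t_0)}{\bar s}=r_i+\lambda_i\varepsilon_i,\qquad\lambda_i=\frac{s_i}{\bar s}.$$

Taylor's formula gives, uniformly in $i$,

$$\bar s\,r_i=\tfrac12\beta''(t_0)h^2u_i^2+o(h^2). \tag{4.2}$$

By (A1), $\bar s/s\to1$ in probability, and there are constants $\omega_n\to0$ such that, with probability tending to one,

$$|r_i|+|\lambda_i-1|\le\omega_n\quad\text{for all } i. \tag{4.3}$$

Replace $(r_i,\lambda_i)$ by $(0,1)$ whenever its bound fails. This preserves $\mathcal F_{t_i}$-measurability, so we may assume that (4.3) always holds. For nonrandom scales no replacement is needed.

For $\theta=(a_1,\dots,a_q,v)$, write $z_{ik}^T\theta=a_k+vu_i$ and $m(\theta)=q^{-1}\sum_k a_k$. Then $\hat\beta(t_0)-\beta(t_0)=\bar s\,m(\hat\theta)$, where $\hat\theta$ minimizes

$$L(\theta)=\sum_{i,k}w_i\rho_k(y_i-z_{ik}^T\theta).$$

A negative $\bar s$ only reverses the order of the intercepts, because $\rho_k(-x)=\rho_{q+1-k}(x)$.

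Give $\mathbb R^{q+1}$ the inner product $\langle x,x'\rangle=x^TDx'$ and its norm, where

$$D=\lim_n\sum_{i,k}w_if(c_k)z_{ik}z_{ik}^T=\operatorname{diag}\Big(f(c_1),\dots,f(c_q),\ \mu_2\sum_kf(c_k)\Big).$$

Define the score and its termwise conditional mean by

$$H(\theta)=D^{-1}\sum_{i,k}w_iz_{ik}\big[1\{y_i\le z_{ik}^T\theta\}-\tau_k\big],$$

$$\bar H(\theta)=D^{-1}\sum_{i,k}w_iz_{ik}\Big[F\Big(\frac{z_{ik}^T\theta-r_i}{\lambda_i}\Big)-\tau_k\Big].$$

Since $H(\theta)$ is a subgradient of $L$ at $\theta$,

$$\langle H(\theta),\hat\theta-\theta\rangle\le L(\hat\theta)-L(\theta)\le0\quad\text{for every }\theta. \tag{4.4}$$

**Lemma 4.1.** *Let $x,\zeta$ be vectors and $\eta>0$. Suppose every point at distance $3\eta$ from $\zeta$ lies within $\eta$ of a set $T$. If a map $G$ satisfies*

$$\langle G(p),x-p\rangle\le0\quad\text{and}\quad|G(p)-(p-\zeta)|\le\eta\qquad(p\in T),$$

*then $|x-\zeta|\le8\eta$.*

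*Proof.* We may suppose $x-\zeta=(3\eta+\ell)e$ with $|e|=1$ and $\ell\ge0$. Choose $p\in T$ within $\eta$ of $\zeta+3\eta e$. Then $G(p)$ is within $2\eta$ of $3\eta e$, and $x-p$ is within $\eta$ of $\ell e$. Hence

$$0\ge\langle G(p),x-p\rangle\ge3\eta\ell-2\eta\ell-3\eta^2-2\eta^2=\eta(\ell-5\eta).\qquad\square$$

### Proof of Theorem 2.1 (a) and (b)

**Step 1: the centre.** Let $\theta_0=(c_1,\dots,c_q,0)$. Since $f$ is continuous, the Jacobian $\bar H'(\theta)$ tends to $I$ as $n\to\infty$ and $\theta\to\theta_0$, uniformly under (4.3). Fix a closed ball $\mathcal B$ about $\theta_0$ on which $\|\bar H'-I\|\le1/8$. Since $\bar H(\theta_0)=O(\omega_n)$, the map $\theta\mapsto\theta-\bar H(\theta)$ is a contraction of $\mathcal B$ into itself. Thus $\bar H$ has a unique zero $\theta^*$ in $\mathcal B$, and $\theta^*-\theta_0=O(\omega_n)$.

Let $\theta^\circ$ be the corresponding zero when all $r_i$ are set to $0$. In that case, by symmetry of $F$, the map $\bar H$ commutes with the reflection

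$$(a_1,\dots,a_q,v)\mapsto-(a_q,\dots,a_1,v),$$

which preserves $\mathcal B$. By uniqueness the reflection fixes $\theta^\circ$, so $m(\theta^\circ)=0$.

Subtract the equations for $\theta^*$ and $\theta^\circ$ and apply the mean value theorem:

$$0=\sum_{i,k}w_iz_{ik}\{f(c_k)+o(1)\}\{z_{ik}^T(\theta^*-\theta^\circ)-r_i\}.$$

Therefore $\theta^*-\theta^\circ=D^{-1}\sum_{i,k}w_if(c_k)z_{ik}r_i+o(\max|r_i|)$. Each of the first $q$ coordinates of the leading term equals $\sum w_ir_i$, so

$$m(\theta^*)=\sum w_ir_i+o(\max|r_i|). \tag{4.5}$$

**Step 2: the score near the centre.** Put

$$\zeta=\sqrt N\,D^{-1}\sum_{i,k}w_iz_{ik}\big[\tau_k-1\{\varepsilon_i\le c_k\}\big],\qquad U(\theta)=\sqrt N\{H(\theta)-\bar H(\theta)\}+\zeta.$$

Then $E|\zeta|^2=O(1)$ and $m(\zeta)=\sqrt N\xi_n$.

Let $\theta_n\to\theta_0$ be nonrandom. The indicators $1\{y_i\le z_{ik}^T\theta_n\}$ and $1\{\varepsilon_i\le c_k\}$ differ with conditional probability $o(1)$, uniformly in $i$. Since $U(\theta_n)$ is a sum of martingale differences,

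$$E|U(\theta_n)|^2=o\Big(N\sum w_i^2\Big)=o(1). \tag{4.6}$$

It follows that, for each fixed $p$,

$$U(\theta^*+p/\sqrt N)\to0\quad\text{in probability}. \tag{4.7}$$

For nonrandom scales, $\theta^*$ is nonrandom and this is a case of (4.6). For random scales, combine (4.6) at $\theta_0$ with Lemma 4.2 below, taking $\delta=\omega_n^{1/2}+N^{-1/4}$.

Step 1 gives $\sqrt N\bar H(\theta^*+p/\sqrt N)\to p$. Consequently

$$G(p):=\sqrt N\,H(\theta^*+p/\sqrt N)=p-\zeta+o_p(1).$$

**Step 3: the estimator.** Put $x=\sqrt N(\hat\theta-\theta^*)$. By (4.4), $\langle G(p),x-p\rangle\le0$ for all $p$. Fix $A,\eta>0$ and a finite $\eta$-net $T$ of the ball of radius $A+3\eta$ about $0$. Lemma 4.1 gives

$$P(|x-\zeta|>8\eta)\le P(|\zeta|>A)+\sum_{p\in T}P(|G(p)-(p-\zeta)|>\eta)\le C/A^2+o(1).$$

Since $A$ and $\eta$ are arbitrary,

$$\sqrt N(\hat\theta-\theta^*)-\zeta\to0\quad\text{in probability}. \tag{4.8}$$

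Apply $m$ and set $B_n=\bar s\,m(\theta^*)$. Part (a) follows from (4.1), (4.2) and (4.5).

The variables $\phi(\varepsilon_i)$ are bounded, centred and i.i.d., and $\sqrt N\max w_i\to0$. Lindeberg's theorem therefore gives $\sqrt N\xi_n\to_LN(0,\nu_0R(q)/g(t_0))$. Moreover, $\xi_n$ is independent of the first state in the window, which tends to $X_{t_0}$ in probability. Finally, $nh^5=O(\kappa^2)$ makes $\sqrt N\,o_p(h^2)/\kappa$ negligible. This proves (b). $\square$

### Random scales

The next lemma is used only to obtain (4.7) when $\theta^*$ is random.

**Lemma 4.2.** *If $N^{-1/2}\le\delta\to0$, then $E\sup_{|\theta-\theta_0|\le\delta}|U(\theta)-U(\theta_0)|\le C\sqrt\delta$.*

*Proof.* Each coordinate of $U(\theta)-U(\theta_0)$ is a fixed linear combination of terms $\sqrt N\{S(a_k,v)-S(c_k,0)\}$. Here

$$S(a,v)=\sum_i\tilde w_i\Big[1\{y_i\le a+vu_i\}-F\Big(\frac{a+vu_i-r_i}{\lambda_i}\Big)\Big],$$

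and $\tilde w_i$ stands for $w_i$, $w_iu_i^+$ or $w_iu_i^-$. Thus $0\le\tilde w_i\le C/N$. All arguments of $F$ below lie in a fixed compact set, on which $F$ is Lipschitz.

Let $J$ be the largest integer with $2^J\le\sqrt N$. For $0\le j\le J$, put $d_j=\delta2^{-j}\ge1/N$. Let $T_j$ consist of the $O(4^j)$ points of $(c_k,0)+d_j\mathbb Z^2$ in a square of side $C_1\delta$ centred at $(c_k,0)$, where $C_1$ is a large constant. Link each point of $T_j$ to a nearest point of $T_{j-1}$, with $T_{-1}=\{(c_k,0)\}$.

The increment of $S$ along a link at level $j$ is a sum of $O(N)$ martingale differences $\chi_i$. They satisfy $|\chi_i|\le C/N$ and $E(\chi_i^2\mid\mathcal F_{t_i})\le Cd_j/N^2$. Take $\alpha=c\sqrt{N/d_j}$ with $c$ small enough that $|\alpha\chi_i|\le1$. The inequality $\exp x\le1+x+x^2$ on $[-1,1]$ gives

$$E\{\exp(\pm\alpha\chi_i)\mid\mathcal F_{t_i}\}\le1+C/N,\qquad\text{hence}\qquad E\exp\Big(\alpha\Big|\sum\chi_i\Big|\Big)\le C.$$

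By Jensen's inequality, the largest absolute increment at level $j$ has mean at most $C(j+1)\sqrt{d_j/N}$. Summing over $j$ gives

$$E\max_{T_J}|S-S(c_k,0)|\le C\sqrt{\delta/N}.$$

On $[-M,M]$, every line $a_k+vu$ under consideration lies between two lines from $T_J$, each within $Cd_J$ of it. The indicators are monotone in the line and $F$ is Lipschitz. So $S(a_k,v)$ lies between the two corresponding values of $S$, up to an error $Cd_J=O(\delta/\sqrt N)$. $\square$

### Proof of Theorem 2.1 (c)

Now $r_i$, $\lambda_i$ and $\theta^*$ are nonrandom. We use the inequality of Hoeffding (1963) in this form: a sum of $O(N)$ independent centred variables bounded by $C/N$ exceeds $\eta$ in modulus with probability at most $2\exp(-cN\eta^2)$.

**Variance.** Apply Lemma 4.1 again, with $x=\hat\theta-\theta^*$, $G(p)=H(\theta^*+p)$ and $0$ in place of $\zeta$. Take for $T$ an $\eta$-net on the sphere $|p|=3\eta$, of size depending only on $q$. For $\eta$ at most a small constant $\eta_0$, Step 1 gives $|\bar H(\theta^*+p)-p|\le3\eta/8$ on $T$. Hoeffding's inequality for $H-\bar H$ then yields

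$$P(|\hat\theta-\theta^*|>8\eta)\le C\exp(-cN\eta^2),\qquad0<\eta\le\eta_0. \tag{4.9}$$

For larger deviations, use $|x|/(q+1)\le\rho_k(x)\le|x|$ and $L(\hat\theta)\le L(0)$. Together with (4.1), these give

$$c|\hat\theta|^2\le\sum_{i,k}w_i(z_{ik}^T\hat\theta)^2\le C|\hat\theta|\sum_{i,k}w_i|z_{ik}^T\hat\theta|\le C|\hat\theta|\sum_iw_i|y_i|.$$

So $E|\hat\theta|^4=O(1)$. Integrate (4.9), and use Hölder's inequality on the exponentially unlikely event $|\hat\theta-\theta^*|>8\eta_0$. This shows that $\sqrt N(\hat\theta-\theta^*)$ has bounded third moments. So does $\zeta$, by Hoeffding's inequality. Hence (4.8) holds in $L^2$, and

$$m(\hat\theta)=m(\theta^*)+\xi_n+o_{L^2}(N^{-1/2}). \tag{4.10}$$

The variance formula follows.

**Mean.** Put $\gamma=h^2/|\bar s|$, so that $\max|r_i|=O(\gamma)$. By (4.2), it suffices to prove

$$Em(\hat\theta)=\sum w_ir_i+o(\gamma). \tag{4.11}$$

If $\sqrt N\gamma$ is bounded away from zero, this follows from (4.5) and (4.10). Passing to subsequences, we may therefore assume $\sqrt N\gamma\to0$.

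Regard $Q=m(\hat\theta)-\sum w_i\phi(y_i/\lambda_i)$ as a function of $y=(y_i)$. By the midpoint convention and the symmetry of $F$, it is odd almost everywhere. Let $\pi_r$ be the density of $y$, and $\pi_0$ its density when all $r_i$ vanish. Then $\int Q\pi_0=0$.

Directly from the definition of $\phi$, we have $E\phi(\varepsilon_1+a)=a+o(a)$ as $a\to0$. Thus $\sum w_i\phi(y_i/\lambda_i)-\xi_n$ has mean $\sum w_ir_i+o(\gamma)$, and its variance is $o(1/N)$ as in (4.6). Together with (4.5) and (4.10), this gives $\int Q^2\pi_r=o(1/N)$. The same holds for $\pi_0$.

Finite Fisher information means that $\sqrt f$ has a square-integrable weak derivative, so $\|\sqrt{f(\cdot-a)}-\sqrt f\|_2\le C|a|$. Squared Hellinger distance is subadditive over products. Hence $\|\sqrt{\pi_r}-\sqrt{\pi_0}\|_2^2\le C\sum r_i^2=O(N\gamma^2)$. By the Cauchy–Schwarz inequality,

$$|EQ|=\Big|\int Q(\pi_r-\pi_0)\Big|\le\big\|Q(\sqrt{\pi_r}+\sqrt{\pi_0})\big\|_2\,\big\|\sqrt{\pi_r}-\sqrt{\pi_0}\big\|_2=o(N^{-1/2})\,O(\sqrt N\gamma)=o(\gamma).$$

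Adding the mean of $\sum w_i\phi(y_i/\lambda_i)$ gives (4.11). $\square$

## References

Brunel, V.-E. (2025). *Asymptotics of constrained M-estimation under convexity.* arXiv:2511.04612.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Guerre, E. and Sabbah, C. (2012). *Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function.* Econometric Theory, **28**: 87–129.

Hjort, N. L. and Pollard, D. (1993). *Asymptotics for minimisers of convex processes.* Preprint, arXiv:1107.3806.

Hoeffding, W. (1963). *Probability inequalities for sums of bounded random variables.* J. Amer. Statist. Assoc., **58**: 13–30.

Huang, X. and Zhan, Z. (2021). *Local composite quantile regression for regression discontinuity.* arXiv:2009.03716.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

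Jurečková, J. (1977). *Asymptotic relations of M-estimates and R-estimates in linear regression model.* Ann. Statist., **5**: 464–472.

Kai, B., Li, R. and Zou, H. (2010). *Local composite quantile regression smoothing: an efficient and safe alternative to local polynomial regression.* J. R. Statist. Soc. B, **72**: 49–69.

Knight, K. (1998). *Limiting distributions for $L_1$ regression estimators under general conditions.* Ann. Statist., **26**: 755–770.

Koul, H. L. and Ossiander, M. (1994). *Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression.* Ann. Statist., **22**: 540–562.

Li, D. and Li, R. (2016). *Local composite quantile regression smoothing for Harris recurrent Markov processes.* J. Econometrics, **194**: 44–56.

Minty, G. J. (1962). *Monotone (nonlinear) operators in Hilbert space.* Duke Math. J., **29**: 341–346.

Niemiro, W. (1992). *Asymptotics for M-estimators defined by convex minimization.* Ann. Statist., **20**: 1514–1533.

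Pollard, D. (1991). *Asymptotics for least absolute deviation regression estimators.* Econometric Theory, **7**: 186–199.

Wei, Li (n.d.). *Revealing the limiting characteristics of regional composite quantile regression within diffusion models.*

Zou, H. and Yuan, M. (2008). *Composite quantile regression and the oracle model selection theory.* Ann. Statist., **36**: 1108–1126.
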